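# Fundamental Limits for Active Multi-distribution Learning with Deterministic Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-distribution learning asks for one predictor whose worst error over $k$ distributions is close to $\nu$, the best value achievable in a class of VC dimension $d$. Sample and label complexities additive in $d$ and $k$ are known, but for errors below $2\nu$ they are attained only by randomized predictors.

We study the cost of returning a deterministic, possibly improper, classifier with error $\alpha\nu$, where $2-\frac1r<\alpha<2-\frac1{r+1}$ for an integer $r\ge1$. Up to additive terms independent of $d$, we prove that the label complexity of active learning is $\widetilde\Theta(\theta d k^{1/r})$, where $\theta$ is the largest disagreement coefficient, and that the sample complexity of passive learning is $\widetilde\Theta(dk^{1/\lceil r/2\rceil}/\nu)$. For $r\le2$ the additive term in the active bound is also tight, giving $\widetilde\Theta(\theta dk^{1/r}+k/\nu)$.

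Active learning therefore saves a polynomial factor in $k$ even when $\theta$ is as large as possible. When $d=k$ and $\nu$ is a small constant, passive learners need $k^{2-o(1)}$ samples for every $\alpha<2$, whereas $\widetilde O(k^{1+2/r})$ labels suffice. Unlabeled data alone achieves this saving.

## 1 Introduction

In multi-distribution learning (MDL) (Blum et al., 2017; Haghtalab et al., 2022), a learner has access to distributions $D_1,\dots,D_k$ and is judged by its largest error among them. It competes with the best hypothesis in a class $\mathcal H$ of VC dimension $d$, whose worst-case error is $\nu$. Sampling each distribution separately costs a factor $kd$. The main achievement of the area is to replace this product by $d+k$ (Blum et al., 2017; Zhang et al., 2024; Peng, 2024).

In active MDL only labels are charged. Rittler and Chaudhuri (2023) gave label complexity bounds proportional to $kd$. Zhang and Zhou (2025) obtained bounds proportional to $d+k$, and observed a phase transition when the target excess error $\varepsilon$ becomes comparable to $\nu$.

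For $\varepsilon<\nu$, these additive bounds come with a change in the type of output. The algorithm of Zhang et al. (2024) returns a distribution over hypotheses, and the small-$\varepsilon$ algorithm of Zhang and Zhou (2025) inherits this output. A single draw from that distribution can be poor on some $D_i$. Table 1 lists the known bounds for error $\alpha\nu$ with $\alpha$ constant.

| Output | Passive | Active |
|---|---|---|
| Randomized, $\alpha>1$ | $(d+k)/\nu$ | $\theta(d+k)+k/\nu$ |
| Deterministic, large $\alpha$ | $(d+k)/\nu$ (any $\alpha>2$) | $\theta(d+k)$ |
| Deterministic, $1<\alpha<2$ | $kd/\nu$ | $\theta^2kd+k/\nu^2$ |

*Table 1: Earlier upper bounds, omitting logarithms. Here $\theta\le1/\nu$ is the largest disagreement coefficient.*

The last row leaves two questions.

> *How many labels does it take to find an actual classifier with error below $2\nu$? Can active learning improve the dependence on $k$, and not only the dependence on $\nu$?*

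### 1.1 Our Contributions

Fix an integer $r\ge1$ and a factor $\alpha\in(2-\frac1r,\,2-\frac1{r+1})$. These intervals cover $(1,2)$ except for the points $\frac32,\frac53,\frac74,\dots$

1. We give an active learner using $\widetilde O(\theta dk^{1/r})$ labels, plus a term independent of $d$ (Section 4), and a matching lower bound (Section 6.1). Thus the label complexity has infinitely many phase transitions. For $\alpha<3/2$ the product $\theta dk$ is unavoidable, so the randomized output of Zhang and Zhou (2025) cannot be removed.
2. We show that the exponent of $k$ for passive learners is $1/\lceil r/2\rceil$ rather than $1/r$ (Sections 5 and 6.2). When $d\le k$, passive learners need essentially $kd/\nu$ samples for every $\alpha<2$.
3. It follows that for $\alpha>3/2$, active learning improves the worst-case cost by a polynomial factor in $k$, even if $\theta=1/\nu$. The improvement approaches the full factor $k$ as $\alpha\to2$. It needs only unlabeled data.

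| | Upper bounds | Lower bound |
|---|---|---|
| Active | $\theta dk^{1/r}+k^2/\nu^2$ and $\theta dk^{1/(\lfloor r/2\rfloor+1)}+k/\nu$ | $\theta dk^{1/r}+k/\nu$ |
| Passive | $\big(dk^{1/\lceil r/2\rceil}+k\min\{d,k/\nu\}\big)/\nu$ | $\big(dk^{1/\lceil r/2\rceil}+k^{1-\gamma}\min\{d,k\}\big)/\nu$ |

*Table 2: Our bounds for deterministic classifiers, omitting logarithms. The constant $\gamma>0$ is arbitrary.*

The active bounds match for $r\le2$, and for every $r$ once $d\ge k^2/\nu^2$. For $r\ge3$ and smaller $d$, they determine the exponent of $k$ only within a factor of two. Our algorithms are not computationally efficient.

## 2 Related Work

**Multi-Distribution Learning.** Nguyen and Zakynthinou (2018) find a deterministic classifier with additive sample complexity for every $\alpha>2$. Zhang et al. (2024) show that passive proper learners need $\Omega(dk/\varepsilon^2)$ samples.

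The closest work is that of Larsen et al. (2024). They show that derandomizing MDL is computationally hard, and leave open whether an improper deterministic classifier can be learned sample-efficiently. They also derandomize when all distributions share one conditional law of the label. We borrow their idea of treating heavy points separately and rounding randomly elsewhere. Our lower bounds necessarily use distributions that label some points differently.

Haghtalab et al. (2025) obtain exponents $k^{\Theta(1/r)}$ for a different problem, realizable MDL in $r$ rounds. Our passive algorithm uses a similar large-step reweighting, which goes back to Clarkson (1995). Hanashiro et al. (2026) prove MDL lower bounds under bounded noise by hiding one hard testing problem among $k$ distributions, as we also do. Lu et al. (2026) find a polynomial cost of determinism for calibrated multiaccuracy.

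**Active Learning.** The disagreement coefficient is due to Hanneke (2007). For one distribution and $\varepsilon=\Theta(\nu)$, active and passive learning have the same worst-case cost up to logarithms (Hanneke and Yang, 2015). Hanneke (2025) shows that active learning always improves the leading term as $\varepsilon/\nu\to0$. Our separation occurs at a fixed ratio $\varepsilon/\nu$ and grows with $k$.

**Other Tools.** Our label proxies follow private multiplicative weights (Hardt and Rothblum, 2010) and holdout reuse (Dwork et al., 2015). The role of the factor 2, and the idea of decoding a small set from any approximate solution, are inspired by the $(2+\varepsilon)$-SAT theorem of Austrin et al. (2017). We use the prime fingerprints of Karp and Rabin (1987).

## 3 Problem Definition and Notations

Labels lie in $\{0,1\}$. The domain $\mathcal X$ is a Borel subset of $\mathbb R$, which covers every standard Borel space, and we make the usual measurability assumptions on $\mathcal H$. Distribution $D_i$ has marginal $P_i$ and label probability $q_i(x)=\Pr_{D_i}(y=1\mid x)$. We write $P_i[\phi]=\mathbb E_{x\sim P_i}\phi(x)$. For $g:\mathcal X\to[0,1]$, define

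$$\ell(g,q)=q+g(1-2q),\qquad L_i(g)=P_i[\ell(g,q_i)],\qquad L(g)=\max_iL_i(g).$$

A *classifier* is a $\{0,1\}$-valued function. For a classifier $f$, the quantity $L_i(f)=P_i[|f-q_i|]$ is its error on $D_i$.

The learner is given $\nu\le1/3$ and is promised that some $h^*\in\mathcal H$ has $L(h^*)\le\nu$. It may use random bits. With probability $1-\delta$ it must return a classifier $f$, not necessarily in $\mathcal H$, with $L(f)\le\alpha\nu$. We consider three kinds of access.

- A *passive* learner adaptively chooses distributions and pays for each labeled example.
- A *semi-supervised* learner also receives unlabeled examples for free.
- An *active* learner receives unlabeled examples for free, and pays for each query $(i,x)$, which returns a label drawn from $D_i$ given $x$.

Let $\mathbf B_i(\rho)=\{h\in\mathcal H:P_i(h\ne h^*)\le\rho\}$, and let $\mathrm{DIS}(V)$ be the set of points on which the members of $V$ do not all agree. The parameter $\theta\in[1,1/\nu]$ is an upper bound on

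$$\max_i\sup_{\rho\ge\nu}\frac{P_i(\mathrm{DIS}(\mathbf B_i(\rho)))}{\rho}.$$

Throughout, $2-\frac1r<\alpha<2-\frac1{r+1}$, and

$$n=2r-1,\qquad \xi=\frac{(\alpha-2+1/r)\,\nu}{20},\qquad \nu_j=\nu+j\xi .$$

Asymptotic notation hides constants depending on $\alpha$. A tilde also hides polylogarithmic factors in $d,k,1/\nu,1/\delta$, whose degree may depend on $\alpha$.

## 4 Active MDL with Deterministic Classifiers

If $n$ hypotheses each have error at most $\nu$ on $D_i$, their majority has error at most $n\nu/r=(2-\frac1r)\nu$. Finding a hypothesis that is good on all distributions is expensive. Finding one that is bad on only a $p$ fraction of them costs about $d/p$. With $p\approx k^{-1/s}$, one can arrange that fewer than $s$ of the $n$ voters are bad on each $D_i$. The difficulty is to make these bad voters harmless, and unlabeled data lets us do so.

A preprocessing step (Appendix A.1) uses $\widetilde O(\theta(d+k))$ labels and recodes labels relative to a rough classifier. After it we may assume the following, for an absolute constant $C\ge1$.

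- **(P1)** The domain is finite and the marginals are known.
- **(P2)** A known class $V_0$ with $\ln|V_0|=\widetilde O(d)$ contains a hypothesis, again called $h^*$, with $L(h^*)\le\nu_1$.
- **(P3)** For all $i$ and $h\in V_0$, we have $P_i[q_i]\le C\nu$ and $P_i[h]\le C\nu$. The region $R=\{x:h(x)=1\text{ for some }h\in V_0\}$ has $P_i(R)=O(\theta\nu)$.

The algorithm keeps a *proxy* $\tilde q_i$ for each $q_i$. Errors computed with the proxy are denoted $\tilde L_i$. A *test* is a pair $(i,\psi)$ with $\psi:\mathcal X\to[-1,1]$. An attempt to *certify* a test either guarantees

$$|P_i[\psi(q_i-\tilde q_i)]|\le\xi$$

or changes $\tilde q_i$. The label cost of certification is only logarithmic in the number of tests (Lemma 5).

A hypothesis $h$ *fails* the test if $P_i[\psi(h-\tilde q_i)]>\nu_2$. The hypothesis $h^*$ never fails a certified test, because $P_i[\psi(h^*-q_i)]\le L_i(h^*)\le\nu_1$.

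The algorithm has two modes. Each partitions the current version space $V$ into *groups*, and we write $\mu(h)$ for the average of the group containing $h$.

- **Mode (a).** Put $s=r$. Let $B=\{x:\max_iP_i(x)>\tau\}$, where $\tau=c\nu/\ln(2k)$ and $c$ is a small constant. Hypotheses are grouped by their values on $B$.
- **Mode (b).** Put $s=\lfloor r/2\rfloor+1$. Groups are singletons. Given hypotheses $(h_u)_{u\in J}$, let $\psi_{i,J}=(1-2\tilde q_i)/\max\{\tilde q_i,1-\tilde q_i\}$ at points where no $r$ of them agree, and $\psi_{i,J}=0$ elsewhere.

In both modes, set $p=(2^{n+2}k)^{-1/s}$ and $U_i=\{h\in V:\tilde L_i(\mu(h))>\nu_7\}$.

---

**Algorithm 1: Active MDL with a deterministic output**

Start with $V=V_0$ and $\tilde q_i\equiv\nu$. In each iteration perform the first step that applies. Abandon the iteration as soon as a proxy changes.

1. **Output.** If some classifier $f$ has $\max_i\tilde L_i(f)\le\alpha\nu-5\xi$, certify $(i,1-2f)$ for all $i$ and return $f$.
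2. **Pruning by tests.**
   - *Mode (a).* If some group average $\mu$ and index $i$ satisfy $P_i[|\mu-\tilde q_i|]>\nu_7$, select the test $(i,\operatorname{sign}(\mu-\tilde q_i))$.
   - *Mode (b).* Given $h_1,\dots,h_{n-1}\in V$, consider all tests $(i,\psi_{i,J})$ with $i\in[k]$, $J\subseteq[n-1]$ and $|J|=n-\lfloor r/2\rfloor$. If for some choice of $h_1,\dots,h_{n-1}$ at least $|V|/(4n)$ hypotheses fail one of these tests, select these tests.

   Certify the selected tests and delete every hypothesis that fails one.
3. **Pruning by fresh labels.** Choose $i$ with $|U_i|\ge p|V|$, and let $\bar h$ be the average of $U_i$. Certify $(i,1)$ and $(i,1-2\bar h)$. Draw $m=\widetilde O(1/\nu)$ points from $P_i$ and query those in $R$. Delete every $h$ with
$$\hat L_i(h):=P_i[\tilde q_i]+\frac1m\sum_{l=1}^m h(x_l)(1-2y_l)>\nu_3 .$$

---

**Theorem 1.** *With probability $1-\delta$, Algorithm 1 returns a classifier $f$ with $L(f)\le\alpha\nu$. Including preprocessing, the number of labels is*

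$$\widetilde O\Big(\theta dk^{1/r}+\frac{k^2}{\nu^2}\Big)\ \text{ in mode (a)},\qquad \widetilde O\Big(\theta dk^{1/(\lfloor r/2\rfloor+1)}+\frac k\nu\Big)\ \text{ in mode (b)}.$$

*A semi-supervised learner achieves the same bounds with $1/\nu$ in place of $\theta$.*

The proof is in Appendix A. Its main step is to show that one of the three steps always applies. A voter that survives step 2 may have a large error, but it cannot be systematically opposed to the proxy. Lemma 6 shows that a suitable vote tolerates up to $s-1$ such voters without exceeding the ratio $n/r$.

## 5 Passive MDL with Deterministic Classifiers

A passive learner does not know the marginals, so it cannot evaluate the tests above. It can still trim the vote to discount its bad voters.

**Theorem 2.** *There is a passive learner that, with probability $1-\delta$, returns a classifier $f$ with $L(f)\le\alpha\nu$, using*

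$$\widetilde O\Big(\frac{dk^{1/\lceil r/2\rceil}+k\min\{d,k/\nu\}}{\nu}\Big)$$

*samples.*

The algorithm and proof are in Appendix B. Trimming must allow for bad votes in both directions, so it tolerates only about half as many bad voters as mode (a). Theorem 4 shows that this loss is necessary.

## 6 Lower Bounds

The following bounds apply to all learners, including improper ones, that succeed with probability at least $2/3$. In the hard instances the optimal error is exactly $\nu$. We assume $k\ge k_0$ and $d\ge C_0\ln(k/\nu)$, where $k_0$ and $C_0$ depend only on $\alpha$, and on $\gamma$ where it appears.

### 6.1 Lower Bound for Active Learners

**Theorem 3.** *For every $\theta\in[3,1/\nu]$, there is a class of VC dimension at most $d$ for which every active learner needs*

$$\Omega\Big(\frac{\theta}{\ln\theta}\,dk^{1/r}+\frac k\nu\Big)$$

*labels on some instance with disagreement coefficient at most $\theta$.*

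The class has $K\approx k^{1/r}$ subclasses, called options, one of which contains $h^*$. Half of the distributions force any successful classifier to commit to $r$ options. The other half penalize it unless the correct option is among them. Ruling out one option costs about $\theta d$ labels.

The same construction shows that proper learners need $\widetilde\Omega(\theta dk)$ labels for every $\alpha<2$ (Appendix C.2). Together with Theorem 1, this shows that improper classifiers reduce the label complexity polynomially, a question raised by Zhang and Zhou (2025).

### 6.2 Lower Bound for Passive Learners

**Theorem 4.** *Let $\gamma>0$ and $\nu\le(2-\alpha)/6$. There is a class of VC dimension at most $d$ for which every passive learner needs*

$$\widetilde\Omega\Big(\frac{dk^{1/\lceil r/2\rceil}+k^{1-\gamma}\min\{d,k\}}{\nu}\Big)$$

*samples on some instance.*

Here information is hidden in the marginals, which makes it possible to penalize a classifier for only some of the options it commits to. A decoding lemma (Lemma 8) names those options exactly and describes the others by short fingerprints. This reduces the number of distributions from $K^r$ to about $K^{\lceil r/2\rceil}$. The proofs of both theorems are in Appendix C.

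## 7 Conclusion

We determined the coefficient of $d$ in the active and passive complexities of deterministic MDL, for every approximation factor in $(1,2)$ other than the transition points. The exponents of $k$ are $1/r$ and $1/\lceil r/2\rceil$, and unlabeled data accounts for the difference.

Several questions remain. For $r\ge3$ and $d\ll k^2$, the active exponent lies between $1/r$ and $1/(\lfloor r/2\rfloor+1)$, and we do not know its value. We have not determined the behavior at the transition points, or the exact dependence on $\nu$ of the second passive term. It would also be useful to remove the assumption that $\nu$ is known.

## References

- P. Austrin, V. Guruswami, J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM J. Comput.*, 2017.
- A. Blum, N. Haghtalab, A. Procaccia, M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: PS*, 2005.
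- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: learning optimally from multiple distributions. *NeurIPS*, 2022.
- N. Haghtalab, O. Montasser, M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.
- R. Hanashiro, A. Shetty, P. Jaillet. Is multi-distribution learning as easy as PAC learning: sharp rates with bounded label noise. arXiv:2602.21039, 2026.
- S. Hanneke. A bound on the label complexity of agnostic active learning. *ICML*, 2007.
- S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
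- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- R. Karp, M. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.*, 1987.
- K. G. Larsen, O. Montasser, N. Zhivotovskiy. Derandomizing multi-distribution learning. *NeurIPS*, 2024.
- J. Lu, G. Noarov, A. Roth. Calibrated multiaccuracy: deterministic and randomized sample complexity. arXiv:2611.03305, 2026.
- H. Nguyen, L. Zakynthinou. Improved algorithms for collaborative PAC learning. *NeurIPS*, 2018.
- B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.
- N. Rittler, K. Chaudhuri. Agnostic multi-group active learning. *NeurIPS*, 2023.
- C. Zhang, Y. Zhou. Towards fundamental limits for active multi-distribution learning. *COLT*, 2025.
- Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. *COLT*, 2024.

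## A Deferred Materials for Section 4

### A.1 Preprocessing

We use two known results. Each succeeds with probability $1-\delta$.

- Theorem 1 of Zhang and Zhou (2025), with target excess error a large constant multiple of $\nu$, returns $h_0\in\mathcal H$ with $L(h_0)=O(\nu)$ using $\widetilde O(\theta(d+k))$ labels.
- Nguyen and Zakynthinou (2018) return a classifier $h_0$ with $L(h_0)=O(\nu)$ using $\widetilde O((d+k)/\nu)$ passive samples. We use this in the semi-supervised case, where the bound on $P_i(R)$ is not needed.

Replace each label $y$ by $y\oplus h_0(x)$ and each classifier $h$ by $h\oplus h_0$. Errors are unchanged, and now $P_i[q_i]=O(\nu)$.

Draw $\widetilde O(d/\xi)$ unlabeled points from each marginal, and keep one hypothesis for each labeling of these points. By Sauer's lemma, the resulting class $\mathcal H'$ has $\ln|\mathcal H'|=\widetilde O(d)$. By the $\varepsilon$-net theorem, with high probability it contains a hypothesis within distance $\xi/2$ of $h^*$ under every marginal.

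Identify points that no member of $\mathcal H'$ distinguishes. The domain becomes finite. Using unlabeled data, estimate each marginal on it to total variation distance $\min\{\xi/2,\delta/(8N)\}$, where $N$ bounds the number of examples that Algorithm 1 will draw. Treat these estimates as the true marginals. This changes each error by at most $\xi/2$, and the law of the run by at most $\delta/8$. We have obtained (P1).

Finally, let $V_0=\{h\in\mathcal H':\max_iP_i[h]\le C\nu\}$. For $C$ large enough, it contains the approximation of $h^*$, which gives (P2). Before recoding, $h_0$ and all members of $V_0$ lie in $\mathbf B_i(O(\nu))$. Hence $P_i(R)=O(\theta\nu)$, which gives (P3).

### A.2 Auxiliary Lemmas

**Lemma 5 (certification).** *Fix $i$. There is a procedure that maintains $\tilde q_i:\mathcal X\to(0,1)$ with $P_i[\tilde q_i]\le2C\nu$. It answers each of at most $Q$ adaptively chosen tests by certifying the test or changing the proxy. With probability $1-\delta'$:*

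1. *every certified test satisfies $|P_i[\psi(q_i-\tilde q_i)]|\le\xi$ for the current proxy;*
2. *the proxy changes $O(\ln(1/\nu))$ times;*
3. *the procedure draws $O\big(\nu^{-1}\ln(1/\nu)\ln(Q/(\nu\delta'))\big)$ labeled examples.*

*Proof.* Drop the index $i$ and put $\eta=\xi/(12C\nu)\le1/4$. An *update in direction $\phi$* replaces $\tilde q$ by

$$\frac{\tilde q e^{\eta\phi}}{1-\tilde q+\tilde qe^{\eta\phi}}.$$

The procedure holds a sample $S$ of $O(\nu^{-1}\ln(Q/(\nu\delta')))$ labeled examples. Given $\psi$, it computes the average $\hat c$ of $\psi(x)y$ over $S$. If $|\hat c-P[\psi\tilde q]|\le2\xi/3$, it certifies the test. Otherwise it does three things:

- it updates in direction $\operatorname{sign}(\hat c-P[\psi\tilde q])\,\psi$;
- it updates in direction $-1$ for as long as $P[\tilde q]>2C\nu$;
- it replaces $S$ by a fresh sample.

Consider one sample $S$, and fix the past and all other randomness. Until $S$ triggers an update, its only effect on the run is the answer "certified". The tests evaluated on $S$ therefore form a prefix of a sequence of at most $Q$ tests that does not depend on $S$.

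Each $\psi(x)y$ has second moment at most $C\nu$. By Bernstein's inequality and a union bound, with probability $1-\delta'$ all estimates from the first $O(\ln(1/\nu))$ samples are within $\xi/3$ of $P[\psi q]$. Assume this holds. Then these samples certify only $\xi$-accurate tests, and every direction $\phi$ that they trigger has $P[\phi(q-\tilde q)]\ge\xi/3$.

Let $\Phi=P[\mathrm{KL}(\mathrm{Bern}(q)\,\|\,\mathrm{Bern}(\tilde q))]\ge0$. Initially $\Phi\le C\nu\ln(1/\nu)+2\nu$. Since $e^z\le1+z+z^2$ for $|z|\le1$, an update changes $\Phi$ by

$$P\big[-\eta\phi q+\ln(1+\tilde q(e^{\eta\phi}-1))\big]\le-\eta P[\phi(q-\tilde q)]+\eta^2P[\tilde q].$$

For a triggered update, this is at most $-\eta\xi/3+2C\nu\eta^2=-\eta\xi/6$. For an update in direction $-1$ with $P[\tilde q]>2C\nu$, it is at most $-\eta P[\tilde q]/4\le-\eta\xi/6$. As $\eta\xi=\Omega(\nu)$, there are $O(\ln(1/\nu))$ updates. ∎

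**Lemma 6 (voting).** *Fix a point, a number $q\in[0,1]$ and a set $I\subseteq[n]$.*

*(a) Suppose $|I|=r-1$ and $\mu_1,\dots,\mu_n\in[0,1]$. Let $g$ be the projection of $\frac1r\big(\sum_u\mu_u-\frac{r-1}2\big)$ onto $[0,1]$. Then*

$$r\,\ell(g,q)\le\sum_{u\notin I}\ell(\mu_u,q)+\sum_{u\in I}|\mu_u-q|.$$

*If all $\mu_u$ are Boolean, the inequality also holds when $g$ is their majority.*

*(b) Suppose $|I|=v\le r/2$, and let $g$ be the majority of $h_1,\dots,h_n\in\{0,1\}$. Put $\psi=0$ if some $r$ of the values $(h_u)_{u\notin I}$ agree, and $\psi=(1-2q)/\max\{q,1-q\}$ otherwise. Then*

$$r\,\ell(g,q)\le\sum_{u\notin I}\ell(h_u,q)+\sum_{u\in I}\psi\,(h_u-q).$$

*Proof.* (a) Exactly $r$ indices lie outside $I$. Let $a\in[0,1]$ be the average of their values. Before projection, $g$ equals $a+\frac1r\sum_{u\in I}(\mu_u-\frac12)$. Projection moves this value toward $a$. So for some $\lambda\in[0,1]$,

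$$r\,\ell(g,q)-\sum_{u\notin I}\ell(\mu_u,q)=r(1-2q)(g-a)=\lambda\sum_{u\in I}(1-2q)(\mu_u-\tfrac12).$$

The claim follows from

$$(1-2q)(\mu-\tfrac12)=(2\mu-1)(\mu-q)-2(\mu-\tfrac12)^2\le|\mu-q|.$$

For Boolean values, $\ell(\mu_u,q)=|\mu_u-q|$, and at least $r$ of the values equal the majority.

(b) If $r$ values outside $I$ agree, they equal $g$, and the claim is immediate. Otherwise, by exchanging the two labels if necessary, assume $q\le1/2$. Then $\psi\in[0,1]$ and $1-2q=\psi(1-q)$.

Put $a=\sum_{u\notin I}h_u$, $b=\sum_{u\in I}h_u$ and $m=r-a$. No $r$ values outside $I$ agree, so $1\le m\le v$. The right side minus the left side is

$$\Delta=(r-1-v)q+\psi(1-q)(a-rg)+\psi(b-vq).$$

If $g=1$, then $b\ge m$. Since $r\ge2v$,

$$\Delta\ge(v-1)q-\psi q(v-m)\ge0.$$

If $g=0$, then $\Delta\ge\psi((1-q)a-vq)\ge0$, because $a\ge r-v\ge v$ and $1-q\ge q$. ∎

### A.3 Proof of Theorem 1

We analyze the run on the event that all certifications are valid and all estimates used below are accurate. The failure probabilities are collected at the end.

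**Some step always applies.** Suppose that step 2 does not apply and that $|U_i|<p|V|$ for all $i$. We show that step 1 applies.

Draw $h_1,\dots,h_n$ independently and uniformly from $V$. The probability that some $U_i$ contains at least $s$ of them is at most $k2^np^s=1/4$.

*Mode (a).* Fix a tuple for which this does not happen, and put $\mu_u=\mu(h_u)$. These functions are Boolean on $B$. Define $g$ to be their majority on $B$, and the projected sum of Lemma 6(a) elsewhere.

For each $i$, choose a set $I$ of size $r-1$ containing every $u$ with $h_u\in U_i$. For $u\notin I$ we have $\tilde L_i(\mu_u)\le\nu_7$. For $u\in I$ we have $P_i[|\mu_u-\tilde q_i|]\le\nu_7$, since step 2 does not apply. Integrating Lemma 6(a) with $q=\tilde q_i$ gives

$$\tilde L_i(g)\le n\nu_7/r\le\alpha\nu-6\xi .$$

Round $g$ independently at each point to obtain a classifier $f$. Only points outside $B$ are random. Thus $\tilde L_i(f)-\tilde L_i(g)$ is a sum of independent centered terms bounded by $\tau$. Its variance is at most $\tau P_i[g]\le2C\nu\tau$, because $g\le\frac1r\sum_u\mu_u$. If the constant $c$ in $\tau$ is small enough, Bernstein's inequality shows that the sum exceeds $\xi$ with probability less than $1/k$. Some rounding therefore satisfies the condition of step 1.

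*Mode (b).* Fix $u$ and condition on the other $n-1$ hypotheses. Since step 2 does not apply, $h_u$ fails one of the tests built from them with probability less than $1/(4n)$. So there is a tuple in which no $h_u$ fails such a test and each $U_i$ contains at most $\lfloor r/2\rfloor$ members.

For each $i$, choose a set $I$ of size $\lfloor r/2\rfloor$ containing every $u$ with $h_u\in U_i$. Apply Lemma 6(b) with $q=\tilde q_i$, so that $\psi=\psi_{i,[n]\setminus I}$. The majority $f$ satisfies $\tilde L_i(f)\le n\nu_7/r\le\alpha\nu-6\xi$, so step 1 applies.

**Correctness.** Step 2 never deletes $h^*$. In step 3,

$$L_i(h)=P_i[q_i]+\mathbb E[h(x)(1-2y)],$$

and the variable in the expectation has second moment at most $C\nu$. Take $m=O(\nu^{-1}\ln(1/\delta''))$. Bernstein's inequality and the certificate for $(i,1)$ give $|\hat L_i(h)-L_i(h)|\le2\xi$ with probability $1-\delta''$, for each fixed $h$. In that case $\hat L_i(h^*)\le\nu_3$, and $h^*$ survives.

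When step 1 returns $f$, its certificates give $L_i(f)\le\alpha\nu-4\xi$ for all $i$. This leaves room for the error from preprocessing.

**Number of iterations.** Consider a completed step 3. The set $U_i$ is a union of groups, so $\tilde L_i(\bar h)>\nu_7$. By the certificate, $L_i(\bar h)>\nu_6$. Every $h\in V$ has $L_i(h)\le2C\nu$. Hence at least a $\xi/(2C\nu)=\Omega(1)$ fraction of $U_i$ has $L_i(h)>\nu_5$.

By Markov's inequality, with probability $1-2\delta''$ at least half of these hypotheses are estimated within $2\xi$, and are deleted. So step 3 removes an $\Omega(p)$ fraction of $V$. It is completed $O((1+\ln|V_0|)/p)=\widetilde O(dk^{1/s})$ times.

In mode (b), step 2 is completed $\widetilde O(d)$ times, since it removes a $1/(4n)$ fraction of $V$.

In mode (a), the quantity $P_i[\psi(h-\tilde q_i)]$ is at most $3C\nu$, and its average over the selected group exceeds $\nu_7$. So an $\Omega(1)$ fraction of that group fails the test. There are at most $2^{|B|}$ groups, and $|B|\le k/\tau$. Step 2 is therefore completed at most $2^{k/\tau}\,\widetilde O(d)$ times.

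By Lemma 5, only $\widetilde O(k)$ iterations are abandoned.

**Label complexity.** Each iteration submits $O(1)$ tests per distribution. We may thus take $\ln Q=\widetilde O(k/\nu)$ in mode (a) and $\ln Q=\widetilde O(1)$ in mode (b). Over all distributions, certification costs $\widetilde O(k^2/\nu^2)$ and $\widetilde O(k/\nu)$ labels respectively.

By (P3) and a Chernoff bound, each step 3 queries $\widetilde O(\theta)$ labels, for a total of $\widetilde O(\theta dk^{1/s})$. Preprocessing costs $\widetilde O(\theta d+k/\nu)$.

Take $\delta'=\delta/(8k)$, and take $\delta''$ to be a small multiple of $\delta$ divided by the bound on the number of completed steps 3. A union bound proves the active statement.

All labeled examples used by Algorithm 1 are independent draws from some $D_i$. Paying for all $m$ examples in step 3 replaces $\theta$ by $1/\nu$, which proves the semi-supervised statement. ∎

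## B Deferred Materials for Section 5

We use the relative deviation bound (Boucheron et al., 2005, Section 5). For a family of events with growth function $\Gamma$ and a sample of size $m$, with probability $1-\delta$ every event satisfies

$$|\hat P-P|=O\big(\sqrt{P\Delta}+\Delta\big),\qquad \Delta=\frac{\ln(\Gamma(2m)/\delta)}{m}.$$

**Proof of Theorem 2.** If $d\le k/\nu$, draw $\widetilde O(d/\nu)$ examples from each distribution and minimize the largest empirical error over $\mathcal H$. This gives error at most $\nu_2\le\alpha\nu$ within the stated cost.

Now assume $d>k/\nu$. Put $t=\lceil r/2\rceil$ and $p=(2^{n+1}k)^{-1/t}$. Each statement below holds with high probability, and we take a union bound over them.

*Step 1: heavy points.* Draw $\widetilde O(1/\nu)$ points from each distribution, and let $B$ be the set of all these points. By the $\varepsilon$-net theorem, each component interval of $\mathbb R\setminus B$ has mass at most $\tau=c\nu/\ln(2k/\delta)$ under every $P_i$.

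Let $L_i^B(h)=\Pr_{D_i}(x\in B,\ h(x)\ne y)$. Estimate it from $\widetilde O(|B|/\nu)$ fresh examples per distribution. Keep the class $\mathcal H'$ of hypotheses whose estimates are all at most $\nu_1$. There are at most $2^{|B|}$ labelings of $B$. So $h^*\in\mathcal H'$, and $L_i^B(h)\le\nu_2$ for all $h\in\mathcal H'$ and all $i$. This step costs $\widetilde O(k^2/\nu^2)$.

*Step 2: voters.* Give each distribution weight 1, and repeat the following for $u=1,\dots,n$.

Let $w$ be the normalized weights. Draw $\widetilde O((d+k)/(p\nu))$ triples $(i,x,y)$ with $i\sim w$ and $(x,y)\sim D_i$. Choose $h_u\in\mathcal H'$ such that, for every $J\subseteq[k]$ with $w(J)\ge p$, the event $\{i\in J,\ h_u(x)\ne y\}$ has empirical probability at most $w(J)\nu_1$.

These events have growth function at most $2^k$ times that of $\mathcal H$. So $h^*$ is a feasible choice, and every feasible choice has true probability at most $w(J)\nu_2$ for all such $J$. In particular, the set $\{i:L_i(h_u)>\nu_2\}$ has weight less than $p$.

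Evaluate $h_u$ on $\widetilde O(1/\nu)$ fresh examples from each $D_i$. *Mark* the pair $(i,u)$ if the empirical error exceeds $\nu_3$. Marked pairs have $L_i(h_u)>\nu_2$, and unmarked pairs have $L_i(h_u)\le\nu_4$. Multiply the weight of each marked $i$ by $1/p$.

The total weight at most doubles in each round, so it ends at most $2^nk<p^{-t}$. Each $i$ is therefore marked at most $t-1$ times. This step costs $\widetilde O(dk^{1/t}/\nu)$.

*Step 3: a trimmed vote.* Let $N(x)=\sum_uh_u(x)$. On $B$, let $g$ be the majority. Elsewhere, let $g$ be the projection of $(N-t+1)/r$ onto $[0,1]$. Since $2t-1\le r$, off $B$ we have

$$rg\le(N-(t-1))_+,\qquad r(1-g)\le(n-N-(t-1))_+ .$$

So off $B$, for either label, the loss of $g$ is at most $1/r$ times the number of unmarked voters that err. On $B$, it is at most $1/r$ times the number of all voters that err. Consequently,

$$rL_i(g)\le\sum_{u\text{ unmarked}}L_i(h_u)+\sum_{u\text{ marked}}L_i^B(h_u)\le n\nu_4 .$$

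*Step 4: rounding.* For each component interval of $\mathbb R\setminus B$, draw an independent uniform threshold in $(0,1)$. On that interval, set $f(x)=1$ exactly when $g(x)$ exceeds the threshold. Set $f=g$ on $B$. Then $\mathbb E L_i(f)=L_i(g)$.

Where $0<g<1$, at least $t$ voters say 1 and at least $t$ say 0, so some unmarked voter errs. Hence $P_i(0<g<1)\le n\nu_4$. The contributions of the intervals to $L_i(f)$ thus have ranges that are at most $\tau$ and sum to at most $n\nu_4$.

For small $c$, Hoeffding's inequality gives $L_i(f)\le n\nu_4/r+\xi\le\alpha\nu$ for all $i$. ∎

## C Deferred Materials for Section 6

Each of Theorems 3 and 4 is a sum of two terms. It suffices to prove the terms separately and use the class for the larger one.

### C.1 Common Ingredients

There are $K$ *options*. For each set $A$ of options, the domain contains a point $x_A$. Every hypothesis belongs to an option $j$ and labels $x_A$ by $\mathbf 1[j\in A]$. A classifier $f$ *accepts* $A$ if $f(x_A)=1$, and *rejects* $A$ otherwise.

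Any mass that we leave unspecified is placed on $(x_{[K]},1)$, where no hypothesis errs. We include the point mass on this example among the distributions, repeated as needed to reach $k$. So a successful classifier accepts $[K]$. Queries outside the support of a distribution return 0.

For disjoint sets $B_0,\dots,B_r$ with union $A$, the *gadget* $G(B_0,\dots,B_r)$ places

- mass $\frac{r\nu}{r+1}$ on $(x_A,0)$;
- mass $\frac\nu{r+1}$ on each $(x_{A\setminus B_l},1)$.

Every hypothesis has error exactly $\nu$ on the gadget, whether or not its option lies in $A$. A classifier that accepts $A$ and rejects every $A\setminus B_l$ has error at least $\frac{2r+1}{r+1}\nu>\alpha\nu$.

By averaging, we may fix the learner's random bits. We compare a null law $\mathbb P_0$ of the transcript with laws $\mathbb P_j$ under which option $j$ is the correct one.

**Lemma 7.** *Let $\hat J$ be a set of at most $K/10$ options determined by the transcript. Suppose there are events $\mathcal B_j$ with $\frac1K\sum_j\mathbb P_0(\mathcal B_j)\le0.2$, such that $\mathbb P_j(\omega)\ge0.99\,\mathbb P_0(\omega)$ for all transcripts $\omega\notin\mathcal B_j$. Then $\mathbb P_j(j\notin\hat J)\ge0.69$ for some $j$.*

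*Proof.* We have $\mathbb P_j(j\notin\hat J)\ge0.99\,\big(1-\mathbb P_0(j\in\hat J)-\mathbb P_0(\mathcal B_j)\big)$. Average over $j$. ∎

### C.2 Proof of Theorem 3

**Forcing a commitment.** Let $K$ be the largest integer with $2\binom Kr+1\le k$, so that $K=\Theta(k^{1/r})$. For each $r$-set $S\subseteq[K]$, let $A_S=S\cup\{j:j>\max S\}$. Include the gadget whose blocks are the $r$ singletons of $S$ and the tail $A_S\setminus S$.

A successful classifier must accept some $r$-set. To see this, start from $S=\{1,\dots,r\}$, for which $A_S=[K]$ is accepted. If $A_S$ is accepted and $\max S=K$, then $A_S=S$ and we are done. If $\max S<K$, the gadget shows that either $S$ is accepted, or $A_S\setminus\{j\}$ is accepted for some $j\in S$. The latter set is $A_{S'}$ for $S'=(S\setminus\{j\})\cup\{\max S+1\}$. Since $\max S$ increases, the process ends.

**Penalizing a wrong commitment.** Put

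$$\zeta=\frac{2-\alpha}4,\qquad M=(\theta-1)\nu,\qquad \lambda=\frac{(1-\zeta)\nu}M\le\frac12 .$$

For each $r$-set $S$, add a region $Z_S$ of $N$ new points and a distribution $T_S$. It places mass $\nu$ on $(x_S,0)$ and mass $M$ uniformly on $Z_S$. The labels on $Z_S$ are given by a hidden string $u_S\in\{0,1\}^{Z_S}$.

Let $Z=\bigcup_SZ_S$ and $d_0=\lfloor d/2\rfloor$. Let $\mathcal C$ be a list of $2^{d_0}$ strings in $\{0,1\}^Z$, chosen below. For $c\in\mathcal C$, the hypothesis $h_{j,c}$ equals $c$ on each $Z_S$ with $j\in S$, and equals 0 on the other regions.

The class has at most $K2^{d_0}\le2^d$ members. Every distribution gives mass at most $\theta\nu$ to $\mathrm{DIS}(\mathcal H)$, so the disagreement coefficient is at most $\theta$.

Under $\mathbb P_0$, all hidden bits are independent $\mathrm{Bern}(\lambda)$. Under $\mathbb P_j$, we draw $c$ uniformly from $\mathcal C$ and set $u_S=c|_{Z_S}$ whenever $j\in S$. The other strings are drawn as under $\mathbb P_0$.

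Suppose the learner makes at most $m=c_1Kd\,\theta/\ln\theta$ queries, for a small constant $c_1$. Take $N=\lceil C_1(m+k/\nu^2)\rceil$, for a large constant $C_1$.

Under $\mathbb P_j$, the hypothesis $h_{j,c}$ has error $\nu$ on $T_S$ if $j\in S$. If $j\notin S$, its error is $M$ times the density of $u_S$, which has mean $(1-\zeta)\nu$. By Chebyshev's inequality and a union bound, the promise $L(h_{j,c})\le\nu$ holds with probability at least $0.99$.

**Choosing the list.** Draw the strings of $\mathcal C$ independently, with independent $\mathrm{Bern}(\lambda)$ bits. Consider an assignment to at most $m$ points of $Z$ that has probability $\pi\ge2^{-d_0/2}$ under this law. By a Chernoff bound, the fraction of $\mathcal C$ consistent with it is at least $0.99\pi$, except with probability $\exp(-\Omega(2^{d_0/2}))$.

There are at most $(2|Z|+1)^m$ such assignments. Both $m$ and $|Z|$ are polynomial in $d,k,1/\nu$, and $d\ge C_0\ln(k/\nu)$. So some list works for all these assignments simultaneously. Fix such a list.

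**The correct option stays hidden.** Only labels in $Z$ depend on the hidden strings. Let $\pi_j$ be the $\mathrm{Bern}(\lambda)$ probability of the bits revealed in the regions $Z_S$ with $j\in S$, and let $\mathcal B_j=\{\pi_j<2^{-d_0/2}\}$.

The ratio $\mathbb P_j(\omega)/\mathbb P_0(\omega)$ is the fraction of $\mathcal C$ consistent with those bits, divided by $\pi_j$. It is therefore at least $0.99$ outside $\mathcal B_j$.

Under $\mathbb P_0$, each newly revealed bit has entropy at most $\lambda\ln(e/\lambda)=O(\ln\theta/\theta)$, and it counts toward $r$ options. So

$$\sum_j\mathbb E_0\ln(1/\pi_j)\le rm\lambda\ln(e/\lambda)=O(c_1Kd).$$

For small $c_1$, Markov's inequality gives $\frac1K\sum_j\mathbb P_0(\mathcal B_j)\le0.2$.

Let $\hat S$ be the first $r$-set accepted by the output $f$. If there is none, then $f$ fails on a fixed distribution, and we put $\hat S=\emptyset$. By Lemma 7, $\mathbb P_j(j\notin\hat S)\ge0.69$ for some $j$.

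Condition on a transcript with $j\notin\hat S\ne\emptyset$. The unqueried bits of $u_{\hat S}$ are independent $\mathrm{Bern}(\lambda)$, so $f$ errs on each with probability at least $\lambda$. By Chebyshev's inequality and the choice of $N$, with probability $0.99$ its error on $T_{\hat S}$ is at least

$$\nu+(1-3\zeta)\nu>\alpha\nu .$$

So with probability at least $0.67$ the instance satisfies the promise and the learner fails. This proves the first term.

For proper learners and any $\alpha<2$, use this construction with $r=1$ and omit the gadgets. Every hypothesis accepts a singleton, so the same argument gives $\Omega(dk\theta/\ln\theta)$.

**The term $k/\nu$.** We may assume that $k$ is even. Take two points $x,z$ and the two hypotheses with $h(z)=0$. Distribution $D_i$ puts mass $\nu$ on $(x,\ i\bmod2)$ and the remaining mass on $z$. The label of $z$ is 0, except under one uniformly random index $i^*$, where it is 1 with probability $\nu/(1-\nu)$.

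The hypothesis with $h(x)=i^*\bmod2$ has worst-case error $\nu$, and the disagreement coefficient is at most 1. Every classifier with the other value at $x$ has error at least $2\nu$ on $D_{i^*}$.

Couple the run with one in which all labels of $z$ are 0. With $m$ queries, the two runs differ with probability at most $2\nu m/k$. The learner thus fails with probability at least $\frac12-2\nu m/k$, which forces $m\ge k/(12\nu)$. ∎

### C.3 A Decoding Lemma

Put $\eta=(2-\alpha)/6$, and fix an integer $1\le t\le r$. Take $K=2^b$, and number the options $0,\dots,K-1$. We continue to write $[K]$ for the set of all options.

Let $\Pi$ be the set of the first $\lceil tb/\eta\rceil$ primes. For a dyadic interval $I=\{j:\lfloor j/2^e\rfloor=w\}$ and a prime $p\in\Pi$, define the *fingerprint*

$$I^p=\{j:\lfloor j/2^e\rfloor\equiv w\pmod p\}\supseteq I .$$

An option outside $I$ lies in $I^p$ for at most $b$ primes. There are only $\operatorname{polylog}K$ distinct fingerprints. For a set $J$ of options, put $J^p=\bigcup_{j\in J}\{j\}^p$.

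A set is *simple* if it is a Boolean combination of at most $10r^3$ fingerprints. A *frame* is the Boolean algebra generated by at most $t$ dyadic intervals and at most $10r^3$ fingerprints. There are $\operatorname{polylog}K$ simple sets and $K^t\operatorname{polylog}K$ frames. Each frame contains $O(1)$ sets.

We include the point mass on $(x_\emptyset,0)$, and the following *fixed distributions* for every frame.

- **(F1)** For $A\subseteq A'$ in the frame: mass $\nu$ on each of $(x_A,0)$ and $(x_{A'},1)$.
- **(F2)** Every gadget whose blocks lie in the frame.
- **(F3)** Consider $W=\bigcup_l(S_l\cap I_l)$ with at most $r$ terms. Here each $S_l$ is a combination of the frame's fingerprints, and each $I_l$ is one of its intervals or $[K]$. Put $W^p=\bigcup_l(S_l\cap I_l^p)$. Place mass $(1-\eta)\nu$ on $(x_W,1)$, and mass $\nu/|\Pi|$ on $(x_{W^p},0)$ for each $p\in\Pi$.

Every hypothesis has error at most $\nu$ on these distributions. For (F3), this is because an option in $W$ errs only on the second part, while an option outside $W$ lies in at most an $\eta$ fraction of the sets $W^p$.

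Now let $f$ have error at most $\alpha\nu$ on all fixed distributions. It accepts $[K]$ and rejects $\emptyset$. By (F1), acceptance is monotone within each frame. By (F3), if $f$ rejects $W$, then it rejects some $W^p$.

**Lemma 8.** *For such a classifier $f$, the following hold.*

*(i) There are an option $j$ and a rejected simple set $A$ such that $A\cup\{j\}$ is accepted.*

*(ii) Suppose $2t\ge r$, and assign an arbitrary prime $p(J')\in\Pi$ to each set $J'$ of at most $t$ options. Then there are sets $J,J'$, each of size at most $t$, such that $J\cup(J')^{p(J')}$ is accepted.*

*Proof.* A *critical system* is a list of blocks $B_l=S_l\cap I_l$, for $l=1,\dots,a$, with the following properties.

- The $S_l$ are pairwise disjoint simple sets.
- The $I_l$ are dyadic intervals. At most $t$ distinct intervals other than $[K]$ occur.
- The union of all blocks is accepted, and the union of any $a-1$ blocks is rejected.

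The blocks are nonempty, and by (F2) no such system within a frame has size $r+1$. We start from the single block $[K]$ and use two operations.

*Refining block $l$.* If $I_l$ is not a singleton, its halves are $I_l\cap E$ and $I_l\setminus E$, where $E$ is a fingerprint for the prime 2. If replacing $I_l$ by one half keeps the union accepted, do so. By monotonicity the system stays critical.

Otherwise, replace $B_l$ by the two blocks $(S_l\cap E)\cap I_l$ and $(S_l\setminus E)\cap I_l$. This gives a critical system of size $a+1$, and we call it a *split*. Repeated refinement ends in a split or makes $B_l$ a singleton.

*Blurring.* For each $l$, use (F3) to choose $p_l$ such that $\bigcup_{l'\ne l}(S_{l'}\cap I_{l'}^{p_l})$ is rejected. Let $p_0\in\Pi$ be any further prime. Replace each $B_l$ by the simple set

$$B_l'=S_l\cap\bigcap_{e=0}^aI_l^{p_e},$$

and reset its interval to $[K]$. The blocks remain disjoint. Since $B_l'\supseteq B_l$, their union is accepted. The union without block $l$ lies in the rejected set chosen for $p_l$, so it is rejected. The new system is therefore critical. It uses at most $t(a+1)$ new fingerprints.

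We now make repeated *attempts*, each starting from a system whose intervals all equal $[K]$. If a split occurs during an attempt, we blur and start a new attempt. Each split increases the size of the system, so one of the first $r$ attempts finishes without a split.

For (i), an attempt refines block 1 to a singleton $\{j\}$. Let $A$ be the union of the other blocks. It is simple and rejected, and $A\cup\{j\}$ is accepted.

For (ii), an attempt has three stages.

1. Refine the first $\min\{t,a\}$ blocks to singletons, forming a set $J'$.
2. Blur with $p_0=p(J')$. These blocks now lie in $(J')^{p(J')}$.
3. Refine the remaining blocks to singletons, forming a set $J$. There are at most $r-t\le t$ of them.

The final union is accepted and lies in $J\cup(J')^{p(J')}$, so this set is accepted.

It remains to check that the sets involved lie in frames. Each attempt adds at most $2t(r+1)+1$ fingerprints. Including the temporary set $E$, fewer than $10r^3$ are used in total. At any time at most $t$ intervals are in use. So each comparison above takes place within one frame. ∎

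### C.4 Proof of Theorem 4: The First Term

Take $t=\lceil r/2\rceil$ in Appendix C.3. Fix a prime $Q\ge\max\{100,1/\eta\}$ of constant size, and let $D=\lfloor d/(2\log_2Q)\rfloor$.

For each simple set $A$, add a region $Z_A$, which is a copy of $\mathbb F_Q^D\times\mathbb F_Q$. For $c\in\mathbb F_Q^D$, call a point $(w,a)$ *special* if $a=\langle c,w\rangle$. On $Z_A$, the hypothesis $h_{j,c}$ equals $\mathbf 1[j\in A]$ at ordinary points and the opposite value at special points. There are $KQ^D\le2^d$ hypotheses.

For each set $J$ of at most $t$ options, add the following distributions. We say that they *exempt* $J$.

- $T_J$ has mass $\nu/(2\eta)$ with label 0, spread equally over the regions $Z_{J^p}$ for $p\in\Pi$.
- For each simple set $A$, the distribution $T_{J,A}$ has mass $(1-\eta)\nu$ on $(x_{J\cup A},0)$, and mass $\nu$ on $Z_A$ with label 1.

There are $K^t\operatorname{polylog}K$ distributions in total. We can therefore take $K\ge k^{1/t}/\operatorname{polylog}k$.

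Under $\mathbb P_0$, the law within every region is uniform. Under $\mathbb P_j$, draw $c$ uniformly. In each distribution exempting $j$, consider every region $Z_A$ whose label differs from $\mathbf 1[j\in A]$, and make the law there uniform on the special points. Nothing else changes.

**The promise holds.** Special points form a $1/Q\le\eta$ fraction of each region. On $T_J$, the hypothesis $h_{j,c}$ has error 0 if $j\in J$. Otherwise its error is at most $\frac\nu{2\eta}(\eta+1/Q)\le\nu$. On $T_{J,A}$, its error is

- at most $(1-\eta)\nu+\nu/Q\le\nu$ if $j\in A$;
- $(1-\eta)\nu$ if $j\in J\setminus A$;
- at most $\nu$ otherwise.

**Every classifier fails on some null distribution.** Suppose that $f$ has error at most $\alpha\nu$ on all fixed distributions and on the null version of every $T_J$. Let $g(A)$ be the fraction of $Z_A$ on which $f=1$.

For every $J'$, the bound on $T_{J'}$ gives a prime $p(J')$ with $g\big((J')^{p(J')}\big)\le4\eta$. Lemma 8(ii) then gives a set $J$ and a simple set $A$ such that $J\cup A$ is accepted and $g(A)\le4\eta$. The error of $f$ on the null version of $T_{J,A}$ is at least $(2-5\eta)\nu>\alpha\nu$.

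Let $\hat J$ be the exempt set of the first null distribution on which the output fails, with $\hat J=\emptyset$ for a fixed distribution. Under $\mathbb P_j$, this distribution is unchanged unless $j\in\hat J$. So the learner fails whenever $j\notin\hat J$.

**The correct option stays hidden.** Let $n_j$ count the samples that come from distributions exempting $j$ and land in a region. Let $\mathcal B_j$ be the event that $n_j>D/2$, or that the vectors $w$ in these samples are linearly dependent.

Outside $\mathcal B_j$, the values $\langle c,w\rangle$ are independent and uniform. Hence $\mathbb P_j(\omega)=\mathbb P_0(\omega)$ there.

The first $\lfloor D/2\rfloor$ vectors are dependent with probability at most $Q^{-D/2}\le0.1$. If the learner draws $m$ samples, then $\sum_j\mathbb E_0n_j\le tm\nu/(2\eta)$. By Markov's inequality, Lemma 7 applies whenever $m\le c_2KD/\nu$, for a small constant $c_2$. This proves the bound $\widetilde\Omega(dk^{1/t}/\nu)$. ∎

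### C.5 Proof of Theorem 4: The Second Term

If $\min\{d,k\}\le k^\gamma$, the claim follows from the bound $\Omega(k/\nu)$ in Appendix C.2. Assume otherwise, and take $t=1$ in Appendix C.3. Fix the constants

$$D=\lceil2/\gamma\rceil,\qquad \Lambda_0=\lceil2D/\eta\rceil,\qquad \Lambda=\lceil\Lambda_0/\eta\rceil,$$

and a prime $Q\ge\Lambda^2/\eta$. Identify $[\Lambda]$ with a subset of $\mathbb F_Q$.

For each simple set $A$, add a region $Z_A$ consisting of $N$ *cells*. Each cell is a copy of $[\Lambda]\times\mathbb F_Q$. A hypothesis $h_{j,c}$ chooses, for every cell of every region, a polynomial over $\mathbb F_Q$ of degree less than $D$. It equals 1 on all of $Z_A$ if $j\in A$. Otherwise it equals 1 exactly on the graphs of its polynomials.

Call a subset $Y$ of a cell *evasive* if $|Y|=\Lambda_0$ and $Y$ meets every such graph in at most $2D$ points. We add two kinds of distributions.

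- For each $A$ and each evasive set $Y$ in a cell of $Z_A$: mass $(1-\eta)\nu$ on $(x_A,1)$, and mass $\nu$ uniformly on $Y$ with label 0.
- For each $j$ and $A$, a distribution $T_{j,A}$: mass $\nu$ on $(x_{A\cup\{j\}},0)$, and mass $\nu$ on $Z_A$ with label 1. On $Z_A$ it chooses a uniform cell and a uniform $l\in[\Lambda]$, and returns the point $(l,u(l))$. Here $u:[\Lambda]\to\mathbb F_Q$ is a hidden function, separate for each $j$, $A$ and cell.

There are $(K+N)\operatorname{polylog}K$ distributions, and $\log|\mathcal H|\le N\operatorname{polylog}K$. We can therefore take

$$K\ge k/\operatorname{polylog}k,\qquad N\ge\min\{d,k\}/\operatorname{polylog}k .$$

Under $\mathbb P_0$, the hidden functions are independent and uniform. Under $\mathbb P_j$, those of the distributions $T_{j,A}$ are instead independent uniform polynomials of degree less than $D$. Let $c$ list these polynomials.

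**The promise holds.** On a distribution of the first kind, $h_{j,c}$ has error $\nu$ if $j\in A$. Otherwise its error is at most $(1-\eta)\nu+2D\nu/\Lambda_0\le\nu$.

On $T_{j',A}$, if $j\in A\cup\{j'\}$, the hypothesis errs only on $x_{A\cup\{j'\}}$. Otherwise it errs only on $Z_A$. In both cases its error is at most $\nu$.

**The classifier must identify the correct option.** Suppose that $f$ has error at most $\alpha\nu$ on the fixed distributions and on those of the first kind. Lemma 8(i) gives an option $\hat\jmath$ and a rejected simple set $A$ such that $A\cup\{\hat\jmath\}$ is accepted. Since $A$ is rejected and $2-\eta>\alpha$, the classifier $f$ is not identically 1 on any evasive subset of $Z_A$.

A uniform function agrees with some polynomial of degree less than $D$ in more than $2D$ places with probability at most

$$Q^D\Lambda^{2D}Q^{-2D}\le\eta .$$

Call such a function *bad*. Under $\mathbb P_j$, Hoeffding's inequality shows that with probability $0.99$, every $T_{j',A'}$ with $j'\ne j$ has bad functions in at most a $2\eta$ fraction of its cells.

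If a function is not bad, every $\Lambda_0$ points of its graph form an evasive set. So $f=1$ on fewer than $\Lambda_0\le\eta\Lambda$ points of that graph. If $\hat\jmath\ne j$, the error of $f$ on $T_{\hat\jmath,A}$ is therefore at least $(2-3\eta)\nu>\alpha\nu$.

Put $\hat J=\{\hat\jmath\}$. If $f$ fails on a fixed distribution or one of the first kind, put $\hat J=\emptyset$.

**The correct option stays hidden.** Let $n_j$ count the samples from the distributions $T_{j,A}$ that land in a region. Put $n^*=N^{1-1/D}/10$. Let $\mathcal B_j$ be the event that $n_j>n^*$, or that $D+1$ of these samples have the same cell index in $[N]$.

Any $D$ distinct evaluations of a uniform polynomial of degree less than $D$ are independent and uniform. Hence $\mathbb P_j(\omega)=\mathbb P_0(\omega)$ outside $\mathcal B_j$.

Among the first $\lfloor n^*\rfloor$ such samples, some index occurs $D+1$ times with probability at most $N(n^*/N)^{D+1}\le0.1$. If the learner draws $m$ samples, then $\sum_j\mathbb E_0n_j\le\nu m$.

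So Lemma 7 applies whenever $m\le Kn^*/(10\nu)$, and the learner then fails with probability at least $0.68$. Since $N\le k$ and $1/D\le\gamma/2$, we obtain

$$m=\Omega\Big(\frac{KN^{1-1/D}}\nu\Big)=\Omega\Big(\frac{k^{1-\gamma}\min\{d,k\}}\nu\Big).\qquad∎$$
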